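# Optimal Test Length for Nonparametric Q-Matrix Calibration from Large Item Pools

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The consistency theory for nonparametric calibration of new items assumes a test that grows with the sample. This article determines how long the test has to be. The bank consists of $B$ large pools of items, each pool with a common ideal response. Every examinee matches every ideal response with probability at least $(1+\delta)/2$, and examinees with the same attribute pattern may otherwise differ. The goal is a rule for the new item that errs on less than a fraction $\gamma$ of an arbitrary population. With $I$ examinees, the shortest sufficient test has length of order $D/\delta+D^2/(\delta^2\log I)$, provided $\log I$ exceeds a constant multiple of $D\log 2B$. Here $D$ is a polynomial degree determined by the bank, the candidate rules, and $\gamma\delta$. For $K$ single-attribute pools and unlimited samples, the length is, up to logarithms, $\sqrt K/\delta$ for conjunctive and disjunctive items and $K/\delta$ when compensatory items are admitted. With unlimited samples and large enough pools, any fixed fraction below one half of each pool may be misspecified without changing the order of the length. The fraction one half cannot be improved in general.

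**KEYWORDS** Cognitive diagnosis; online calibration; test length; Q-matrix misspecification; approximate degree

## Introduction

A cognitive diagnosis test reports which of $K$ attributes an examinee has mastered. The report depends on the Q-matrix, whose rows list the attributes that the items require. Because expert coding is slow and fallible, it is attractive to estimate the rows of new items from a bank whose rows are known. Chen, Liu, and Ying (2015) studied this problem under a parametric model.

Lim and Drasgow (2017) proposed a method that needs no such model. Examinees are classified by Hamming distance (Chiu & Douglas, 2013). The new item then receives the conjunctive, disjunctive, or compensatory rule whose ideal responses are closest to the data. Following Wang and Douglas (2015), they assumed that success probabilities lie on the correct side of one half by a fixed margin. Their consistency argument requires every examinee to be classified correctly, so the test must grow faster than the logarithm of the sample size. They also conjectured that some proportion of the bank's Q-matrix could be wrong without loss of consistency.

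Cui, Liu, and Xu (2023) weakened the growth condition for nonparametric classification, although the test length still diverges. Identifiability at fixed length is known for many restricted latent class models (e.g., Gu & Xu, 2020; Lee & Gu, 2025; Lin & Xu, 2026). Those models give all examinees with the same pattern the same success probabilities, which the Hamming method does not need.

The closest mathematical work concerns other problems. Lord (1965) used the fact that a binomial test of length $n$ determines $n$ moments of the true-score distribution. Tian, Kong, and Valiant (2017) and Vinayak, Kong, Valiant, and Kakade (2019) obtained the rates $1/n$ and $1/\sqrt{n\log I}$ for estimating that distribution. These are one-dimensional antecedents of the two terms found here. For noiseless bits, Bogdanov, Ishai, Viola, and Williamson (2016) related what can be learned from a few bits at a time to approximate degree (Nisan & Szegedy, 1994). Huang and Viola (2022) studied the corresponding trade-off between degree and coefficient size. The present upper bound uses the robust polynomials of Sherstov (2013). The lower bound combines duality with complex analysis, as Polyanskiy, Suresh, and Wu (2017) did for population recovery.

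The purpose of this article is to find the test length that calibration requires under the margin assumption. The main new step, Proposition 3, shows that the costs of noise and of combinatorial complexity multiply, for every bank and every set of candidate rules. The model and the estimator are described first. Results on test length and misspecification follow, and are then specialized to single-attribute pools. Proofs are in Appendix A.

## Cognitive diagnosis models

Code correct and incorrect responses as $1$ and $-1$. A *rule* is a function $f:\{0,1\}^K\to\{-1,1\}$ with $f(\mathbf 0)=-1$ and $f(\mathbf 1)=1$. It gives the ideal response for each attribute pattern $\alpha$.

The main examples are threshold rules, which require at least $h$ of the $|q|$ attributes in a q-vector, where $1\le h\le|q|$. The conjunctive rule has $h=|q|$ and the disjunctive rule has $h=1$. The compensatory rule of Lim and Drasgow, when nonconstant, has $h=\lceil K/2\rceil$. A threshold rule determines its q-vector.

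The bank has $B$ pools. All items in pool $b$ have the known rule $\eta_b$, and $\eta=(\eta_1,\ldots,\eta_B)$. The new item has an unknown rule $f$ from a given set $\mathcal F$ of at least two candidates. An examinee has a pattern $\alpha$, a mean response $x_0\in[-1,1]$ to the new item, and a mean response $x_{bj}\in[-1,1]$ to item $j$ of pool $b$.

**A1.** Examinees are drawn independently from an arbitrary population. Given the examinee, responses are independent.

**A2.** For every examinee, $f(\alpha)x_0\ge\delta$ and $\eta_b(\alpha)x_{bj}\ge\delta$ for all $b$ and $j$.

**A3.** The map $\eta$ is one-to-one.

Assumption A2 is the margin condition of Lim and Drasgow, imposed on each examinee, with $\delta$ equal to twice their constant. It permits individual differences in slipping and guessing. Assumption A3 says that the pools distinguish the patterns.

Throughout, $0<\delta\le1/2$ and $0<\gamma\le1/16$ are given, and

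$$R=1/(\gamma\delta),\qquad \ell=\log R .$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

## Calibration of a new item

A procedure gives each of $I$ examinees the new item and at most $n$ bank items. It may choose items randomly, or adaptively from all previous responses. It *succeeds* if, for every $f\in\mathcal F$ and every population satisfying the assumptions, its output $\hat f$ satisfies

$$\Pr_\alpha\{\hat f(\alpha)\ne f(\alpha)\}<\gamma \tag{1}$$

with probability at least $2/3$. When every wrong candidate disagrees with $f$ on a fraction at least $\gamma$ of the population, (1) means exact recovery.

Let $n(I)$ be the smallest $n$ for which some procedure succeeds, or $\infty$ if there is none. Let $n(\infty)=\min_I n(I)$.

### *Calibration degree*

The *calibration degree* $D$ is the least integer $d$ with the following property. For all distinct $f,g\in\mathcal F$, there is a polynomial $p$ of degree at most $d$, bounded in absolute value by $2^d$ on $\{-1,1\}^B$, such that

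$$|p(\eta(\alpha))|\le1\ \text{ if } f(\alpha)=g(\alpha),\qquad f(\alpha)\,p(\eta(\alpha))\ge R\ \text{ if } f(\alpha)\ne g(\alpha). \tag{2}$$

This is a variant of one-sided approximate degree, and it involves only ideal responses and $R$. By A3,

$$\log_2R\le D\le\max\{B,\lceil\log_2R\rceil\}.$$

### *The estimator*

Let $Y_0$ be the response to the new item. The Hamming method prefers $f$ to $g$ when the sample mean of $Y_0\{f(\hat\alpha)-g(\hat\alpha)\}$ is positive. Misclassification biases this mean. The proposed estimator replaces the factor in braces with a score that is noisy but nearly unbiased for $p(\eta(\alpha))$.

A *subtest* is an odd number of randomly drawn items from one pool, and its *verdict* is the majority response. A *form* $k=(k_1,\ldots,k_B)$ contains $k_b$ disjoint subtests from pool $b$, drawn afresh for each examinee. Multiply $Y_0$ by all the verdicts, and let $\hat m_k$ be the mean of this product among the examinees who receive form $k$. With coefficients $c_k^{fg}=-c_k^{gf}$ specified in Appendix A, put

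$$T_{fg}=\sum_k c_k^{fg}\hat m_k,\qquad \hat f=\arg\max_{f\in\mathcal F}\ \min_{g\ne f}T_{fg}. \tag{3}$$

No examinee is classified.

### *An illustrative example*

Let $\delta=1/2$. Suppose an examinee answers three items on one attribute, each with mean response $x$. The majority verdict has mean $(3x-x^3)/2$, which can differ from the ideal response by $.31$.

Instead, score 0, 1, 2, and 3 correct answers as $-.9$, $-1.9$, $1.9$, and $.9$. This score has mean $2.1x-1.2x^3$, which is within $.10$ of the ideal response whenever $|x|\ge1/2$. A majority vote needs nine items to achieve that bias. The new score would be a poor report on an individual, but calibration uses only its average over examinees.

## Test length and sample size

Let $N_0=CB(D/\delta^2)^4$, with $C$ sufficiently large.

**Theorem 1.** *Assume A1–A3.*

*(a) For all pool sizes and every $I\ge2$,*

$$n(I)\ge c\left(\frac D\delta+\frac{D^2}{\delta^2\max\{D,\log I\}}\right).$$

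*(b) If every pool has at least $N_0$ items and $\log I\ge CD\log2B$, then*

$$n(I)\asymp\frac D\delta+\frac{D^2}{\delta^2\log I}.$$

*This order is attained by (3) with nonadaptive forms. In particular, $n(\infty)\asymp D/\delta$.*

A larger sample therefore permits a shorter test, down to a floor of order $D/\delta$. Below the floor no sample size suffices, even with adaptive testing.

## Misspecification of the bank

Call a bank item *sound* if it satisfies A2 with the rule assigned to its pool. Other items may have arbitrary mean responses. It is not known which items are sound.

**Theorem 2.** *Assume A1 and A3, and assume A2 for the new item.*

*(a) Suppose that in every pool the sound items outnumber the others by at least $N_0$. Then a nonadaptive procedure with $n\le CD/\delta$ satisfies (1) with probability tending to one as $I\to\infty$, uniformly over populations.*

*(b) Suppose the bank has one single-attribute pool for each of $K\ge2$ attributes, the pool sizes are even, and $\mathcal F$ contains the single-attribute rules. If half of each pool may be unsound, no procedure succeeds for any $n$ or $I$.*

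This answers the robustness question of Lim and Drasgow for a suitable estimator, with errors counted within pools. The errors may be systematic.

The result also applies to item-by-item validation. If the surplus is at least $N_0+1$, any bank item that obeys the margin for some candidate rule can be left out and recalibrated.

## Single-attribute pools

In this section $B=K\ge2$ and $\eta_b(\alpha)=2\alpha_b-1$. For $1\le r\le\lceil K/2\rceil$, let $\mathcal F_r$ consist of the threshold rules with $\min\{h,|q|+1-h\}\le r$. Thus $\mathcal F_1$ consists of the conjunctive and disjunctive rules, and $\mathcal F_{\lceil K/2\rceil}$ consists of all threshold rules.

**Theorem 3.** *For $\mathcal F=\mathcal F_r$,*

$$D\asymp\sqrt{K(r+\ell)}+\ell .$$

With large pools, $n(\infty)$ therefore has order $(\sqrt{K\ell}+\ell)/\delta$ for conjunctive and disjunctive items. It has order $(K+\ell)/\delta$ once compensatory items are admitted.

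For comparison, classifying one examinee can require order $K/\delta^2$ items, because a response with mean $\pm\delta$ carries only $O(\delta^2)$ information. For fixed $\gamma$ and $\delta$ and large $K$, a conjunctive item can be calibrated although no examinee is tested on more than a small fraction of the attributes.

The next result covers smaller samples. Put $\Lambda=\log(KR)$.

**Theorem 4.** *Assume A1 and A2, and let $\mathcal F=\mathcal F_1$.*

*(a) For every $I\ge2$, $n(I)\ge cD^2/(\delta^2\log I)$.*

*(b) If $I\ge CKR^2$, the Hamming method succeeds with $\lceil C\Lambda/\delta^2\rceil$ items from each pool.*

*(c) If $I\ge CKR^2$ and every pool has at least $CK^5(\Lambda/\delta)^8$ items, then*

$$n(I)\le C\left(\frac D\delta+\frac{\Lambda^4D^2}{\delta^2\log I}\right).$$

By (a) and (b), the Hamming method is within a factor $O(\Lambda^2)$ of the optimal length whenever $I\ge CKR^2$ is bounded by a fixed power of $KR$.

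## Discussion

Calibration and classification make different demands on a test. Classification requires a small error for each examinee, whereas calibration requires a small bias on average. Theorem 1 measures this difference for any bank of large pools. For conjunctive and disjunctive items and single-attribute pools, the shortest calibration test is about the square root of the classification length. Theorem 4 shows that savings beyond logarithmic factors require superpolynomial samples, which supports the Hamming method at ordinary sample sizes.

The results have several limitations. The constants and pool sizes have not been optimized. The shortest tests use individually drawn forms, and the best length of a single common form remains open. The lower bounds use differences among examinees with the same pattern, so they do not apply to models that exclude such differences. Finally, the estimators search over candidate rules, and in Theorem 2 over subsets of the bank. No claim of computational efficiency is made.

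## Appendix A
## Proofs of the bounds on test length

The following published results are used.

**F1** (see DeVore & Lorentz, 1993). Let a polynomial of degree $k$ be bounded by 1 on $[-1,1]$. It is bounded by $(2|t|)^k$ at real $|t|\ge1$ (Chebyshev) and by $(2|t|+1)^k$ at complex $t$ (Bernstein). Its derivative is bounded by $k^2$ on $[-1,1]$ (Markov). Every $\lambda$-Lipschitz function on $[-1,1]$ is within $C\lambda/k$ of some polynomial of degree $k$ (Jackson).

**F2** (Sherstov, 2013). Let $p$ have degree $d$ and be bounded by 1 on $\{-1,1\}^B$, and let $0<\epsilon\le1/2$. There is a polynomial $p^*$ of degree at most $C(d+\log(1/\epsilon))$ such that $|p^*(u+e)-p(u)|\le\epsilon$ for all $u\in\{-1,1\}^B$ and $e\in[-1/3,1/3]^B$.

**F3** (Paturi, 1992; de Wolf, 2008). Consider a nonconstant symmetric Boolean function of $m$ bits. Let $t$ be the largest value of $\min\{j,m+1-j\}$ over those $j$ for which the function changes between $j-1$ and $j$ ones. For $2^{-m}\le\epsilon\le1/3$, the least degree of a uniform $\epsilon$-approximation has order $\sqrt{m(t+\log(1/\epsilon))}$. For smaller $\epsilon$ the upper bound remains valid, since degree $m$ suffices.

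Two consequences of F1 are needed. First, a polynomial of degree $k$ bounded by 1 on $[1/2,1]^B$ satisfies

$$|P|\le14^k\quad\text{on }[-1,1]^B. \tag{4}$$

This follows by restricting it to lines through the center of the smaller cube.

Second, call the sum of the absolute coefficients of a polynomial its *weight*. A polynomial of degree $k\ge1$ bounded by 1 on $[-1,1]^B$ has weight at most $(2B)^{Ck}$. Indeed, it is a combination of at most $(B+1)^k$ products of Chebyshev polynomials, each of weight at most $3^k$, with coefficients at most $2^k$. Extrapolation as in (4) gives the same conclusion for polynomials bounded by 1 on $[2/3,4/3]^B$.

Define the disjoint boxes

$$X_\alpha=\{x\in[-1,1]^B:\eta_b(\alpha)x_b\ge\delta\text{ for all }b\}.$$

The lower bounds use only examinees with $x_{bj}=x_b$ for every $j$. Let $\mathcal T_n$ be the set of functions $x\mapsto E_x\phi$, where $\phi\in[-1,1]$ is a statistic of a randomized adaptive test with at most $n$ bank items. This set is symmetric about zero. It is the convex hull of finitely many polynomials of degree at most $n$.

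Four propositions precede the proofs of the theorems. The first extracts a polynomial from any successful procedure.

**Proposition 1.** *Suppose a procedure succeeds with $n$ items and $I$ examinees. Put $R_1=R/16\ge2$. For all distinct $f,g\in\mathcal F$ there is $P\in I\,\mathcal T_n$ such that $|P|\le1$ on $X_\alpha$ when $f(\alpha)=g(\alpha)$, and $f(\alpha)P\ge R_1$ on $X_\alpha$ otherwise. In particular, $n\ge1$ and $I\ge R_1$.*

*Proof.* Let $Z$ be the union of the boxes on which $f=g$, and let $Z'$ be the union of the others. Both are nonempty. Regard $f$ and $g$ as functions on the boxes.

Let $\nu$ range over probability measures on $Z'$. Let $\psi$ range over signed measures on $Z$ of total variation norm at most $R_1$. Put

$$\Phi(P)=\int fP\,d\nu+\int P\,d\psi .$$

The minimax theorem gives

$$v:=\min_{\nu,\psi}\max_{P\in\mathcal T_n}\Phi(P)=\max_{P\in\mathcal T_n}\Big(\min_{Z'}fP-R_1\max_Z|P|\Big). \tag{5}$$

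Fix a minimizing pair. By symmetry, $|\Phi|\le v$ on $\mathcal T_n$.

Construct two populations, one with rule $f$ and one with rule $g$, having the same distribution of $(\alpha,x)$. This distribution has three parts.

1. The first part is $2\gamma\nu$. Here $x_0$ is $\delta f$ in the first population and $\delta g$ in the second.
2. The second part is $(1-2\gamma)|\psi|/R_1$. Here both values of $x_0$ have sign $f=g$ and modulus in $[1/2,1]$. Choose them so that their difference is the sign of $\psi$ times $4\gamma\delta R_1/(1-2\gamma)$. This is possible because that number is at most $1/2$.
3. Any remaining mass is placed in $Z$, with equal values of $x_0$.

Both populations satisfy A2, and

$$E_f[x_0P(x)]-E_g[x_0P(x)]=4\gamma\delta\,\Phi(P).$$

We may assume that the new item is given first. A statistic in $[-1,1]$ of one examinee's record then has conditional mean

$$\tfrac12(P_++P_-)+\tfrac12x_0(P_+-P_-),\qquad P_\pm\in\mathcal T_n .$$

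Hence the two laws of a record are within total variation distance $2\gamma\delta v$, whichever test is used. Coupling the examinees in order bounds the distance between the full data sets by $2\gamma\delta vI$.

The rules disagree on mass $2\gamma$, so no output satisfies (1) for both. Success therefore requires distance at least $1/3$, which gives $v\ge R_1/I$. Take a maximizer $P$ in (5) and divide it by $\max_Z|P|+v/R_1$, which is at least $1/I$. □

**Proposition 2.** *Let $a,\rho>0$ and $H\ge0$. Let $F$ be a polynomial with $|F|\le e^H$ on the disk $|t|\le\rho$.*

*(a) If $|F(t)|\le1$ for $a\le t\le\rho$, then $\log|F(t)|\le CH\sqrt{(a+|t|)/\rho}$ on the disk.*

*(b) If $|F(t)|\le1$ for all real $t$ with $a\le|t|\le\rho$, then $\log|F(t)|\le CH(a+|t|)/\rho$ on the disk.*

*Proof.* This is a standard harmonic measure estimate. We prove (a) for any subharmonic function in place of $\log|F|$. It is trivial if $a+|t|\ge\rho/4$.

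Otherwise, take the disk with center $a$ and radius $\rho/2$, slit along its right-hand radius. The map $w=\sqrt{2(t-a)/\rho}$ sends it onto the upper half of the unit disk. The harmonic function

$$\frac2\pi\arg\frac{1+w}{1-w}$$

equals 0 on the diameter and 1 on the semicircle. It is at most $C|w|$ when $|w|^2\le1/2$. The maximum principle proves (a).

For (b), apply (a) to the subharmonic function $\tau\mapsto\max_{t^2=\tau}\log|F(t)|$, with parameters $a^2$ and $\rho^2$. □

The next proposition lowers the degree by a factor of order $\delta$ or better. It uses only the boxes of complete masters and complete nonmasters, on which all rules agree.

**Proposition 3.** *Let $I\ge2$, and let $P\in I\,\mathcal T_n$ satisfy $|P|\le1$ on $[\delta,1]^B\cup[-1,-\delta]^B$. Put*

$$\kappa=1+n\delta^2+\delta\sqrt{n\min\{n,\log I\}}.$$

*There is a polynomial $p$ of degree at most $C\kappa$ such that $|p(u)-P(\delta u)|\le1/8$ and $|p(u)|\le e^{C\kappa}$ on $\{-1,1\}^B$.*

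*Proof.* If $\delta\ge1/30$, take $p(u)=P(\delta u)$ and use (4). Suppose now that $\delta<1/30$.

Fix $v\in[1/2,1]^B$ and put $F(t)=P(tv)$. Then $|F(t)|\le1$ for real $t$ with $2\delta\le|t|\le1$. We claim that

$$|F(t)|\le e^{C\kappa}\quad\text{for complex }|t|\le28\delta. \tag{6}$$

If $\log I\ge n$, Bernstein's bound applied to the interval $[1/2,1]$ gives $|F|\le15^n$ on the unit disk. Proposition 2(b) with $\rho=1$ proves (6).

Suppose $\log I<n$. At each node of a testing tree, the two branch probabilities extend to the complex numbers $(1\pm tv_b)/2$. Their moduli sum to at most $\sqrt{1+|t|^2}$. Summing over paths gives

$$|F(t)|\le Ie^{n|t|^2/2}.$$

Take $\rho=\max\{30\delta,\sqrt{(\log I)/n}\}\le1$ and $H=2n\rho^2$. Since $H\delta/\rho\le C\kappa$, Proposition 2(b) again proves (6).

Let $P_k$ be the homogeneous part of $P$ of degree $k$. Cauchy's estimate and (6) give $|P_k(v)|\le e^{C\kappa}(28\delta)^{-k}$ for every $v\in[1/2,1]^B$. By (4),

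$$|P_k(\delta u)|\le e^{C\kappa}2^{-k},\qquad u\in\{-1,1\}^B.$$

Take $p(u)=\sum_{k\le d}P_k(\delta u)$, where $d$ is a sufficiently large constant multiple of $\kappa$. □

The last proposition accounts for sampling without replacement. For a given examinee, let $\bar x_b$ be the mean of the $x_{bj}$ in pool $b$. For a polynomial $P$, let $\tilde P$ be the number obtained by replacing each power $x_b^k$ with the average product of the means of $k$ distinct items in pool $b$.

**Proposition 4.** *Let $P$ have degree at most $n$ and be within 1 of a constant on $X_\alpha$. If $\bar x\in X_\alpha$ and every pool has at least $200Bn^4$ items, then $|\tilde P-P(\bar x)|\le1$.*

*Proof.* For a pool of size $N$, put $w_j=x_{bj}-\bar x_b$. Let $e_{bk}$ be the average product of $k$ of these deviations with distinct indices. Then $e_{b0}=1$ and $e_{b1}=0$. Since $\sum w_j=0$ and $\sum w_j^2\le N$,

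$$\Big|\prod_j(1+zw_j)\Big|\le e^{N|z|^2/2}.$$

Cauchy's estimate at radius $\sqrt{k/N}$ and the bound $\binom Nk\ge(N/k)^k$ give $|e_{bk}|\le(ek/N)^{k/2}$.

Expanding each product about $\bar x$ gives

$$\tilde P=\sum_{k_1,\ldots,k_B}\partial^kP(\bar x)\prod_b\frac{e_{bk_b}}{k_b!}.$$

The sides of $X_\alpha$ have length at least $1/2$. By Markov's inequality, $|\partial^kP(\bar x)|\le(4n^2)^{k_1+\cdots+k_B}$ for $k\ne0$.

Put $\beta=4\sqrt{e/(200B)}<1/2$. Using $k^{k/2}\le k!$, we obtain

$$|\tilde P-P(\bar x)|\le\Big(1+\sum_{k\ge2}\beta^k\Big)^B-1\le e^{2B\beta^2}-1<1.\qquad\square$$

*Proof of Theorem 1(a).* Fix distinct $f$ and $g$, and take $P$ from Proposition 1. The rules agree at $\mathbf 0$ and $\mathbf 1$, so Proposition 3 supplies a polynomial $p$.

Since $\delta\eta(\alpha)\in X_\alpha$, the polynomial $8p/9$ satisfies (2) with $R/20$ in place of $R$. Its ninth power satisfies (2) itself, because $(R/20)^9\ge R$ for $R\ge32$. Thus $D\le C\kappa$.

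The additive 1 in $\kappa$ can be removed. This is immediate when $D$ exceeds a large constant. Otherwise $\delta\ge2^{-D}$ and $n\ge1$ bound $n\delta^2$ below by a constant. Hence

$$D\le C\Big(n\delta^2+\delta\sqrt{n\min\{n,\log I\}}\Big). \tag{7}$$

This gives $n\ge cD/\delta$. It also shows that either $n\ge cD/\delta^2$ or $n\ge cD^2/(\delta^2\log I)$. □

*Proof of Theorem 1(b).* Fix $1\le s\le1/\delta$. Let the subtest length $m$ be the largest odd integer not exceeding $(s\delta)^{-2}$.

The majority of $m$ independent responses with mean $x$ has mean $M(x)$, where $M$ is an odd increasing polynomial on $[-1,1]$. Its derivative is

$$M'(x)=m\binom{m-1}{(m-1)/2}2^{1-m}(1-x^2)^{(m-1)/2}.$$

This is at least $c\sqrt m$ on $[0,\delta]$, so $M(\delta)\ge c/s$. By Jackson's theorem there is a polynomial $A$ of degree at most $Cs$, bounded by $4/3$ on $[-1,1]$, such that

$$|A(M(x))-\operatorname{sign}x|\le1/3\quad\text{for }\delta\le|x|\le1 .$$

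For each pair $f,g$, let $p$ be the cube of a polynomial from the definition of $D$. It has degree at most $3D$, is bounded by $2^{3D}$, and satisfies (2) with $16R$ in place of $R$. After rescaling, F2 gives a polynomial $p^*$ of degree at most $CD$ with error at most 1. Define

$$G_{fg}(y)=p^*(A(y_1),\ldots,A(y_B))=\sum_kc_k^{fg}\prod_by_b^{k_b},$$

choosing $G_{gf}=-G_{fg}$.

Each monomial has degree at most $CsD$ and involves at most $CD$ variables. The number of all such monomials and the weight of each $G_{fg}$ are both at most

$$W=(2B)^{CD}e^{CsD}.$$

Divide the examinees evenly among the corresponding forms. Each form has at most $n=CD/(s\delta^2)$ bank items, so $N_0\ge200Bn^4$.

If $I\ge W^5$, Hoeffding's inequality shows that, with probability at least $2/3$, every $\hat m_k$ is within $1/W$ of its expectation. On this event every $T_{fg}$ is within 1 of its expectation. For fixed $s$, the probability tends to one uniformly as $I\to\infty$.

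Put $P(x)=G_{fg}(M(x_1),\ldots,M(x_B))$. It has degree at most $n$ and is within 1 of $p(\eta(\alpha))$ on $X_\alpha$. Expanding the products of verdicts as multilinear polynomials in the responses shows that $ET_{fg}=E[x_0\tilde P]$. By Proposition 4, $\tilde P$ is within 2 of $p(\eta(\alpha))$.

Let $f$ be the true rule. By A2, $x_0p(\eta(\alpha))$ is at least $16R\delta=16/\gamma$ where $f\ne g$, and at least $-1$ elsewhere. On the event above, therefore,

$$T_{fg}\ge\frac{16}\gamma\Pr_\alpha\{f\ne g\}-4\quad\text{for all }g\ne f. \tag{8}$$

The maximum in (3) is thus at least $-4$. If $\hat f\ne f$, then $T_{f\hat f}=-T_{\hat ff}\le4$, and (8) gives $\Pr_\alpha\{\hat f\ne f\}\le\gamma/2$.

Finally, take $s=\min\{1/\delta,\ c(\log I)/D\}$. The hypothesis on $I$ ensures $s\ge1$ and $I\ge W^5$. This gives the upper bound, and part (a) gives the matching lower bound. □

*Proof of Theorem 2.* (a) Call a subset $S$ of the bank admissible if, in each pool, its items outnumber the remaining items by at least $N_0$. Two admissible sets share at least $N_0$ items in every pool.

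Divide the sample evenly among the finitely many intersections $S\cap S'$. On each intersection, compute statistics $T_{fg}^{S\cap S'}$ as above, with $s=1/\delta$. Choose $(\hat f,\hat S)$ to maximize

$$\min_{g\ne f,\ S'}T_{fg}^{S\cap S'}$$

over $(f,S)$, where $S$ and $S'$ are admissible.

The set $S^*$ of sound items is admissible, and each $S^*\cap S'$ satisfies A2. With probability tending to one uniformly, (8) holds for the true rule $f$ on all these intersections. The maximum is then at least $-4$. If $\hat f\ne f$, it follows that $T_{f\hat f}^{S^*\cap\hat S}\le4$, and (8) gives (1).

(b) Let $\alpha$ be uniform, and let every mean response be $\delta$ times the item's actual ideal response. In each of pools 1 and 2, let half the items measure attribute 1 and half measure attribute 2. Let the other pools be sound, and let the new item measure attribute 1.

Now exchange the names of attributes 1 and 2. Half of each of the two pools is again sound, and the law of the data is unchanged. However, the new item now measures attribute 2. The two rules disagree on half the population, so no output satisfies (1) in both cases. □

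*Proof of Theorem 3.* By F3, each $f\in\mathcal F_r$ is within $1/(R+1)$ of a polynomial $p_f$ of degree at most $C\sqrt{K(r+\ell)}$. The polynomial $(R+1)(p_f-p_g)/2$ satisfies (2) and is bounded by $R+2$. This proves the upper bound.

For the lower bound, $D\ge\log_2R$ suffices if $R>2^{K-1}$. Otherwise, compare the rule that requires $r$ of all $K$ attributes with the rule that requires $r$ of the first $K-1$. For $r=\lceil K/2\rceil$ both are compensatory rules. They disagree exactly when $\alpha_K=1$ and $r-1$ of the other attributes are mastered.

Take $p$ satisfying (2), fix $\alpha_K=1$, and average over permutations of the other coordinates. The result is at least $R$ on patterns with $r-1$ ones and at most 1 in absolute value elsewhere. Dividing by its value at $r-1$ ones gives a $1/R$-approximation to the indicator of exactly $r-1$ ones. By F3 its degree is at least $c\sqrt{K(r+\ell)}$. Combine this with $D\ge\log_2R$. □

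*Proof of Theorem 4(a).* Put $L=\log I$. By Proposition 1, $L\ge\log R_1\ge\ell/5$. If $n\delta^2\le4L$, the claim follows from (7).

Suppose $n\delta^2>4L$. Then $n\delta^2L\ge c\ell^2$. Since $D^2\asymp K\ell+\ell^2$, it remains to prove $n\delta^2L\ge cK\ell$.

The disjunctions of all $K$ attributes and of the first $K-1$ disagree at a single pattern. Let $u^*$ be its image under $\eta$, and take $P$ from Proposition 1. Flip each coordinate of $u^*$ independently with probability $z$ to obtain $u$. Then

$$F(z)=E\,P(\delta u)/P(\delta u^*)$$

is a polynomial with $F(0)=1$. For $a=2(\log R_1)/K$ and $a\le z\le1$,

$$|F(z)|\le(1-z)^K+R_1^{-1}\le R_1^{-2}+R_1^{-1}\le R_1^{-1/3}. \tag{9}$$

Next we bound $F$ at complex $|z|\le1/4$. Run the test defining $P$ at $x=\delta u^*$. Let $\lambda_b$ be the running likelihood ratio for flipping coordinate $b$. A change of measure gives, at the end of the test,

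$$|F(z)|\le I\,E\prod_b|1+z(\lambda_b-1)|.$$

Define

$$V(\lambda)=1+(\lambda-1)\operatorname{Re}z+8|z|(\lambda-1-\log\lambda).$$

We use the elementary inequalities

$$|1+w|\le1+\operatorname{Re}w+\min\{|w|^2/2,\,2|w|\},$$

$$\lambda-1-\log\lambda\ge\tfrac14\min\{(\lambda-1)^2,|\lambda-1|\}.$$

They show that $V(\lambda)\ge|1+z(\lambda-1)|$ and $V(\lambda)\ge3/4$. Also, $V(1)=1$.

A response from pool $b$ changes only $\lambda_b$. In conditional expectation, it leaves $\lambda_b$ unchanged and increases $-\log\lambda_b$ by

$$\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2.$$

It therefore multiplies $\prod_bV(\lambda_b)$ by at most $1+32|z|\delta^2$ in conditional expectation. This holds however the pool was chosen, so

$$|F(z)|\le I\exp(32|z|n\delta^2). \tag{10}$$

By (9) and (10), Proposition 2(a) applies to $R_1^{1/3}F$ with $\rho=L/(n\delta^2)<1/4$ and $H=34L$. At the origin it gives

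$$\tfrac13\log R_1\le CL\sqrt{a/\rho}.$$

Squaring yields $n\delta^2L\ge cK\log R_1\ge cK\ell$. □

*Proof of Theorem 4(b).* With single-attribute pools, Hamming classification is a majority vote within each pool. By Hoeffding's inequality, $\hat\alpha\ne\alpha$ has probability at most $\gamma\delta/16$.

The Hamming method maximizes the sample mean of $Y_0g(\hat\alpha)$ over at most $2^{K+1}$ rules $g$. If $I\ge CKR^2$, then with probability at least $2/3$ each such mean is within $\gamma\delta/4$ of $E[x_0g(\alpha)]$. By A2,

$$E[x_0f(\alpha)]-E[x_0g(\alpha)]\ge2\delta\Pr_\alpha\{f\ne g\}. \tag{11}$$

Hence the maximizer satisfies (1). □

*Proof of Theorem 4(c).* Note that $c\sqrt K\le D\le C\sqrt K\Lambda$. Let $C_1$ be a large constant. Part (b) covers $\log I\le C_1\Lambda^2$, and Theorem 1(b) covers $\log I\ge C_1\sqrt K\Lambda^2$.

In the remaining range, put

$$B'=\big\lfloor(\log I)^2/(C_1\Lambda^2)^2\big\rfloor\in[1,K].$$

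Divide the attributes into $B'$ blocks of size at most $2K/B'$. A block subtest has $\lceil C\Lambda/\delta^2\rceil$ items on each attribute in the block. Majority voting recovers the block's pattern with probability at least $5/6$.

Every $g\in\mathcal F_1$ is a conjunction or disjunction of $B'$ functions, one for each block. Evaluated at the recovered pattern, each function has mean within $1/3$ of its true value. By F3 and F2, some polynomial in these means is within 1 of $16Rg(\alpha)$ on every $X_\alpha$. It has degree at most $d=C\sqrt{B'}\Lambda$ and weight at most $e^{Cd\Lambda}$.

Use one form for each monomial of degree at most $d$ in the $B'$ blocks. These forms do not depend on $g$, and there are at most $e^{Cd\Lambda}$ of them. Their length is at most

$$\frac{CdK\Lambda}{B'\delta^2}\le\frac{CK\Lambda^2}{\sqrt{B'}\,\delta^2}\le\frac{C\Lambda^4D^2}{\delta^2\log I}.$$

The middle bound and the assumed pool sizes show that Proposition 4 applies.

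Estimate the monomials, multiplied by $Y_0$, as in Theorem 1(b). A union bound over the rules multiplies the required sample by at most $CK$. Thus $e^{Cd\Lambda}$ examinees suffice, and this is at most $I$ when $C_1$ is large.

With probability at least $2/3$, every quantity $16R\,E[x_0g(\alpha)]$ is then estimated within 3. By (11), the rule with the largest estimate disagrees with $f$ on a fraction at most $3\gamma/16$. □
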